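# Adaptive Network Flows with an Unknown Number of Failures

Claude

*Autonomous unpublished manuscript*

In the adaptive maximum flow problem of Bertsimas, Nasrabadi, and Stiller, a flow is fixed, up to Γ arcs fail, and as much as possible is rerouted within the original flow. We ask how much is lost if the flow has to be fixed without knowing Γ. We show that every network with $m$ arcs has a single flow whose adaptive value is within a factor $\ln m+\ln\ln m+O(1)$ of the optimum for all Γ simultaneously, whatever the capacities. We also show that a factor $(1-o(1))\ln m$ can be necessary, even in acyclic $s$-$t$-planar networks.

For a prescribed set of $k$ budgets, averaging the optimal flows loses a factor of at most $k$. We prove that this is best possible in the worst case if and only if no two budgets are consecutive integers. Finally, we compute in polynomial time one flow that attains the logarithmic factor for all Γ against a weaker benchmark, the value of the known linear optimization heuristic.

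*Subject classifications:* network flows; robust optimization; simultaneous approximation.

## 1. Introduction

Flows in pipeline, logistics, and communication networks are often planned long before it is known which links will be out of service. Robust optimization usually describes such uncertainty by a budget Γ on the number of adverse events (Bertsimas and Sim 2004). The solution is then tailored to that budget.

Bertsimas et al. (2013) introduce the adaptive maximum flow problem, in which the planned flow serves as the capacity available for rerouting after at most Γ arcs fail. They prove that it is NP-hard and propose a linear optimization (LO) model as a heuristic. Bertsimas et al. (2016) analyze this heuristic and relate the problem to randomized interdiction. Disser and Matuschke (2020) and Matuschke (2025) study the complexity of the path-based version, which forbids rerouting. In all of these works, Γ is known.

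A pipeline operator, however, builds one system, which must serve in normal operation, after an accident, and after a large attack. It is therefore natural to ask whether one flow can be nearly optimal for every Γ.

The closest earlier result is Lemma 4 of Bertsimas et al. (2013). It states that some flow is optimal for both budgets $0$ and Γ if $\Gamma=1$ or the network is series-parallel. They also give a counterexample for $\Gamma=2$. Aneja et al. (2001) and Biefel et al. (2022) have analogous results for one failure in other flow models. For many budgets, we know of only two bounds, both generic. Averaging the optimal flows loses a factor equal to the number of budgets. Weighting them by scale, as in online search (El-Yaniv et al. 2001), loses the logarithm of the ratio between the largest and the smallest positive optimal value. That ratio is not bounded in terms of the size of the network.

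Simultaneous guarantees are known for other problems, including matchings (Hassin and Rubinstein 2002), concave resource allocation (Goel and Meyerson 2006), and robust scheduling with an unknown budget (Alghouass et al. 2026). Chassein and Goerigk (2018) instead optimize an average over the sizes of the uncertainty set.

**Our contribution.** We call the best factor that one flow achieves for all budgets the *price* of an unknown budget. Our results are the following.

1. The worst-case price over networks with $m$ arcs is $(1+o(1))\ln m$. The upper bound is an existence result and holds for every nested sequence of scenario sets. The lower bound holds for acyclic $s$-$t$-planar networks.
2. The worst-case price for a finite set $B$ of budgets equals $|B|$ exactly when $B$ contains no two consecutive integers. The price for all budgets is unbounded even in series-parallel networks.
3. One flow, computable in polynomial time, is within a factor $(1+o(1))\ln m$ of the value of the LO heuristic for all Γ. This guarantee needs no rerouting.

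**Structure of the Paper.** We define the problem in §2 and determine the worst-case price in §3. In §4, we treat prescribed sets of budgets and series-parallel networks. Section 5 gives the algorithm, and §6 concludes.

## 2. The Adaptive Flow Problem with an Unknown Budget

Let $G=(V,E)$ be a directed network with $m\ge2$ arcs, capacities $u\in\mathbb R_+^E$, a source $s$, and a sink $t$. Parallel arcs are allowed. We assume that no arc enters $s$ or leaves $t$, and that the maximum flow value is positive. A *flow* is a vector $0\le x\le u$ that obeys flow conservation at all nodes other than $s$ and $t$. Its value is $\operatorname{Val}(x)$. A *cut* is a node set $S$ with $s\in S$ and $t\notin S$. We write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering a node set, and $y(D):=\sum_{e\in D}y_e$.

For any $y\in\mathbb R_+^E$, let $\operatorname{AVal}_\Gamma(y)$ be the maximum flow value under capacities $y$ after the worst failure of at most Γ arcs. By the MaxFlow-MinCut Theorem,
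$$
\operatorname{AVal}_\Gamma(y)=\min\{\,y(\delta^+(S)\setminus F): S\text{ a cut},\ F\subseteq E,\ |F|\le\Gamma\,\}. \tag{1}
$$
This function is nonincreasing in Γ. In $y$, it is monotone, positively homogeneous, and superadditive.

Let $Z_\Gamma$ be the maximum of $\operatorname{AVal}_\Gamma$ over all flows, and let $x^\Gamma$ be a flow attaining it. Then $Z_0\ge Z_1\ge\dots\ge Z_m=0$, and $Z_0$ is the maximum flow value.

**Adaptive Flow Problem with an Unknown Budget**

*Input:* A network $G$ and a finite nonempty set $B$ of nonnegative integers.

*Task:* Find the least $\alpha\ge1$, and a flow $x$, such that $\operatorname{AVal}_\Gamma(x)\ge Z_\Gamma/\alpha$ for all $\Gamma\in B$.

We denote the least α by $\operatorname{Price}(G,B)$ and omit $B$ when $B=\{0,\dots,m\}$. The average of the flows $x^\Gamma$, $\Gamma\in B$, shows that $\operatorname{Price}(G,B)\le|B|$.

We need three ways of reducing a vector while keeping most of its adaptive value.

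**Lemma 1.** *Let $y\in\mathbb R^E_+$.*

*(a) If $\operatorname{AVal}_\Gamma(y)\ge z\ge 0$, this remains true after each $y_e$ is replaced by $\min\{y_e,z\}$.*

*(b) Setting $y$ to zero on $D\subseteq E$ lowers $\operatorname{AVal}_\Gamma(y)$ by at most $y(D)$.*

*(c) Let $W\subseteq V\setminus\{s,t\}$. Setting $y$ to zero on all arcs with an end in $W$ lowers $\operatorname{AVal}_\Gamma(y)$ by at most $y(\delta^-(W))$.*

**Proof.** In (a), each sum in (1) either is unchanged or contains a term equal to $z$. Part (b) is immediate from (1). For (c), fix the failed arcs and decompose a maximum flow under capacities $y$ into paths, discarding cycles. Every path that meets $W$ uses an arc of $\delta^-(W)$. These paths therefore carry at most $y(\delta^-(W))$ in total. □

## 3. The Price of an Unknown Budget

### 3.1. Upper Bound

Define
$$
\alpha_m:=\min_{0<\varepsilon<1/3}\frac{1+\ln(m/\varepsilon)}{1-3\varepsilon}.
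$$
The choice $\varepsilon=1/(3+3\ln m)$ gives $\alpha_m\le\ln m+\ln\ln m+O(1)$. In this subsection and in §5, ε denotes a minimizer. For every $c\ge0$,
$$
\int_0^{mc/\varepsilon}\min\{c,z\}\,\frac{dz}{z}=c\,\bigl(1+\ln(m/\varepsilon)\bigr). \tag{2}
$$

We mix solutions of adaptive value $z$ with the standard weights $dz/z$. To obtain a bound independent of the capacities, we first trim these solutions so that each arc is loaded by a limited range of scales. Trimming destroys flow conservation. However, duality will show that it suffices to control the imbalance on the level sets of a single node potential, and we may trim with that potential in view.

Let $\pi\in\mathbb R^V$. For a real number θ that is not a value of π, let
$$
E^\uparrow_\theta:=\{(v,w)\in E:\pi_v<\theta<\pi_w\},\qquad
E^\downarrow_\theta:=\{(v,w)\in E:\pi_w<\theta<\pi_v\}.
$$
Below, θ always ranges over such numbers.

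**Lemma 2.** *For every $\pi\in\mathbb R^V$ with $\pi_s=\pi_t=0$, there is a vector $y\in\mathbb R_+^E$ such that*

*(i) $\operatorname{AVal}_\Gamma(y)\ge Z_\Gamma$ for all Γ;*

*(ii) $y_e\le\alpha_m u_e$ for all $e\in E$;*

*(iii) $y(E_\theta^\uparrow)\le\alpha_m\,u(E_\theta^\downarrow)$ for all θ.*

**Proof.** Write $U_\theta:=u(E^\downarrow_\theta)$. Let $W_\theta:=\{v:\pi_v>\theta\}$ for $\theta>0$, and $W_\theta:=\{v:\pi_v<\theta\}$ for $\theta<0$. This set contains neither $s$ nor $t$. Hence, every flow $x$ satisfies
$$
x(\delta^-(W_\theta))=x(E^\uparrow_\theta)=x(E^\downarrow_\theta)\le U_\theta. \tag{3}
$$

Fix $z\in(0,Z_0]$. Let $\Gamma(z)$ be the largest Γ with $Z_\Gamma\ge z$, and let $W(z)$ be the union of all $W_\theta$ with $U_\theta\le\varepsilon z$. The sets $W_\theta$ with $\theta>0$ form a finite chain, and so do those with $\theta<0$. Thus, $W(z)$ is the union of at most two sets $W_\theta$ with $U_\theta\le\varepsilon z$. By (3), every flow sends at most $2\varepsilon z$ into $W(z)$.

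Define
$$
y^z_e:=\begin{cases}0&\text{if $e$ has an end in $W(z)$, or if $u_e\le\varepsilon z/m$,}\\ \min\{x_e^{\Gamma(z)},z\}&\text{otherwise.}\end{cases}
$$
Applying parts (a), (c), and (b) of Lemma 1 in this order gives
$$
\operatorname{AVal}_{\Gamma(z)}(y^z)\ge z-2\varepsilon z-\varepsilon z=(1-3\varepsilon)z. \tag{4}
$$
The function $z\mapsto y^z/z$ is bounded and piecewise continuous, so we may set
$$
y:=\frac1{1-3\varepsilon}\int_0^{Z_0}y^z\,\frac{dz}z .
$$

For (i), fix a cut $S$ and a set $F$ of at most Γ arcs. If $z\le Z_\Gamma$, then $\Gamma(z)\ge\Gamma$, and (4) gives $y^z(\delta^+(S)\setminus F)\ge(1-3\varepsilon)z$. Integrating over $(0,Z_\Gamma]$ yields $y(\delta^+(S)\setminus F)\ge Z_\Gamma$.

For (ii), note that $y^z_e\le\min\{u_e,z\}$ and that $y^z_e=0$ for $z\ge mu_e/\varepsilon$. Now apply (2) with $c=u_e$.

For (iii), inequality (3) and $|E_\theta^\uparrow|\le m$ give $y^z(E_\theta^\uparrow)\le m\min\{U_\theta/m,z\}$. If $z\ge U_\theta/\varepsilon$, then $W_\theta\subseteq W(z)$, and so $y^z(E_\theta^\uparrow)=0$. Now apply (2) with $c=U_\theta/m$. □

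**Theorem 1.** *Every network with $m$ arcs has a flow $x$ with $\operatorname{AVal}_\Gamma(x)\ge Z_\Gamma/\alpha_m$ for all $\Gamma\ge 0$. Thus,*
$$
\operatorname{Price}(G)\le\ln m+\ln\ln m+O(1).
$$

**Proof.** By (1) and scaling, $\operatorname{Price}(G)$ is the optimal value of
$$
\begin{aligned}
\min\ &\alpha\\
\text{s.t. }\ &x(\delta^+(S)\setminus F)\ge Z_{|F|}&&\forall\text{ cuts }S,\ F\subseteq E,\\
&x(\delta^+(v))-x(\delta^-(v))=0&&\forall v\in V\setminus\{s,t\},\\
&0\le x_e\le\alpha u_e&&\forall e\in E.
\end{aligned}\tag{5}
$$
This problem is feasible and bounded. By strong duality, there are $\eta\ge0$, $\ell\ge0$, and π with $\pi_s=\pi_t=0$ such that
$$
\operatorname{Price}(G)=\sum_{S,F}\eta_{S,F}Z_{|F|},\qquad\sum_{e}\ell_eu_e=1,
$$
$$
\sum_{S,F:\ e\in\delta^+(S)\setminus F}\eta_{S,F}\le\ell_e+\Delta_e\qquad\forall e\in E, \tag{6}
$$
where $\Delta_e:=\pi_w-\pi_v$ for $e=(v,w)$.

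Let $\Delta_e^+:=\max\{\Delta_e,0\}$ and $\Delta_e^-:=\max\{-\Delta_e,0\}$. These are the measures of $\{\theta:e\in E_\theta^\uparrow\}$ and $\{\theta:e\in E_\theta^\downarrow\}$, respectively. Both $\ell_e$ and $\ell_e+\Delta_e$ are nonnegative, so $b_e:=\ell_e-\Delta_e^-\ge0$. Moreover, $\ell_e+\Delta_e=b_e+\Delta_e^+$.

Let $y$ be the vector given by Lemma 2 for π. Using (i) and (6), and then (ii) and (iii), we obtain
$$
\begin{aligned}
\operatorname{Price}(G)&\le\sum_{S,F}\eta_{S,F}\,y(\delta^+(S)\setminus F)\le\sum_e(b_e+\Delta_e^+)y_e\\
&=\sum_eb_ey_e+\int_{\mathbb R} y(E_\theta^\uparrow)\,d\theta\\
&\le\alpha_m\Bigl(\sum_eb_eu_e+\int_{\mathbb R} u(E_\theta^\downarrow)\,d\theta\Bigr)
=\alpha_m\sum_e\ell_eu_e=\alpha_m.\qquad\square
\end{aligned}
$$

**Nested scenario sets:** The proof uses only that a scenario allowed for one budget is allowed for all larger budgets. Theorem 1 therefore holds for any chain $\Lambda_0\subseteq\dots\subseteq\Lambda_K$ of nonempty families of arc sets. One replaces $|F|\le\Gamma$ by $F\in\Lambda_\Gamma$ in (1), and $Z_{|F|}$ by $\max\{Z_\Gamma:F\in\Lambda_\Gamma\}$ in (5), for $F\in\Lambda_K$. This covers node failures and arc-dependent attack costs.

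Nestedness is needed. Consider one unit arc followed by $m-1$ parallel unit arcs, and let scenario $i$ destroy all parallel arcs but the $i$th. Each scenario alone allows value 1, but no flow guarantees more than $1/(m-1)$ in all of them.

### 3.2. Lower Bound

We next show that the leading constant in Theorem 1 is exact. We use a chain of stages that compete for flow from one common arc. A larger budget exposes more stages to attack, so the optimal flows divide the common supply in different ways.

**Parameters:** Fix an integer $k\ge2$, and let $N:=k^2$, $L:=k^4$, and $Q:=\lceil Le^k\rceil$. There are $L$ *levels*, grouped into $N$ *blocks*. Level $j=bN+i$, with $0\le b<N$ and $1\le i\le N$, belongs to block $b$. For this level, set
$$
p_j:=Q^b(k+1)^ik^{N-i},\qquad z_j:=1/p_j,\qquad a_j:=L^{2(N+1-i)}.
$$
Starting from $\Gamma_0:=0$, define
$$
d_j:=\Gamma_{j-1}+1,\qquad\Gamma_j:=d_j+(L-1)a_j+1.
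$$
Let $I_j$ be the set of levels $h\le j$ in the block of $j$. Then
$$
\sum_{h\in I_j}p_h\le(k+1)p_j, \tag{7}
$$
$$
z_j\le z_h/L\quad\text{if $h$ is in an earlier block than $j$}, \tag{8}
$$
$$
\Gamma_j-\Gamma_h+1\le a_h/k\quad\text{if }h\in I_j. \tag{9}
$$
Inequality (7) is a geometric sum. Inequality (8) follows from $p_j/p_h\ge Q(1+1/k)^{-N}\ge Qe^{-k}\ge L$. For (9), we have $\Gamma_g-\Gamma_{g-1}\le(L+1)a_g$ and $\sum_{h<g\le j}a_g\le a_h/(L^2-1)$. The left-hand side is therefore at most $a_h/(L-1)+a_h/L^2\le a_h/k$.

**The network $G_k$:** A *bundle* of capacity $c$ consists of $k\Gamma_L$ parallel arcs that share the capacity $c$ equally. If flow is spread evenly over a bundle, then $\Gamma_L$ failures remove at most a $1/k$ fraction of it. A *large* arc has a finite capacity exceeding all flows placed on it in Lemma 3.

Take $p_j$ *stages* of each level $j$, and number them $\sigma=1,\dots,M$ in any order. The nodes are $s=v_0,v_1,\dots,v_M=t$, nodes $r_1,\dots,r_M$, and a node $q$. The arc $(s,q)$ has capacity $(k+1)L$, and there is a large arc $(q,r_\sigma)$ for each σ. A stage σ of level $j$ consists of:

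- $d_j$ large *decoy* arcs from $v_{\sigma-1}$ to $v_\sigma$;
- a *reserve* bundle from $v_{\sigma-1}$ to $v_\sigma$ of capacity $z_j/L$;
- an *inlet* bundle from $v_{\sigma-1}$ to $r_\sigma$ of capacity $z_j$;
- $La_j$ large *outlet* arcs from $r_\sigma$ to $v_\sigma$.

The network is acyclic. Drawing the nodes $v_\sigma$ on a line, the nodes $r_\sigma$ above them, and $q$ on top shows that it is planar with $s$ and $t$ on the outer face.

**Lemma 3.** *In $G_k$, we have $Z_{\Gamma_j}\ge(1-1/k)z_j$ for $j=1,\dots,L$.*

**Proof.** Call a stage *active* if its level $h$ lies in $I_j$. In each active stage σ, spread $z_j\le z_h$ units evenly over the inlet, send $(L-1)z_j$ units on $(q,r_\sigma)$, and put $z_j/a_h$ on each outlet arc. By (7), the arc $(s,q)$ can supply all active stages. Other stages get no inlet or outlet flow. Saturate every reserve bundle.

Conservation at $v_1,\dots,v_{M-1}$ now determines the total decoy flow of each stage, up to a common additive constant. Divide each total evenly, and choose the constant so that every decoy carries at least $z_j$.

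Let at most $\Gamma_j$ arcs fail. It suffices to show that each stage σ, say of level $h$, can still pass $(1-1/k)z_j$ units from $v_{\sigma-1}$ to $v_\sigma$. This is clear if a decoy survives, which always happens when $h>j$, because then $d_h>\Gamma_j$. If $h$ lies in an earlier block than $j$, the reserve suffices by (8).

In the remaining case, the stage is active and all its decoys fail. The number of other failures is at most
$$
\Gamma_j-d_h=(L-1)a_h+(\Gamma_j-\Gamma_h+1).
$$
By (9), at least $(1-1/k)a_h$ outlet arcs survive. They carry at least $(1-1/k)z_j$ units, and so does the surviving part of the inlet. □

**Lemma 4.** *Every flow $x$ in $G_k$ satisfies $\sum_{j=1}^L\operatorname{AVal}_{\Gamma_j}(x)/z_j\le k+3$.*

**Proof.** Let σ be a stage of level $j$, and let $f_\sigma$ be the total flow on its outlet arcs. Destroy $(s,q)$, the decoys of σ, and its $(L-1)a_j$ most heavily loaded outlet arcs. These are exactly $\Gamma_j$ arcs. Every remaining $s$-$t$-path uses the reserve of σ or one of its remaining outlet arcs. Hence,
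$$
\operatorname{AVal}_{\Gamma_j}(x)\le(z_j+f_\sigma)/L. \tag{10}
$$
The inlets have total capacity $\sum_jp_jz_j=L$. All outlet flow comes from an inlet or through $(s,q)$, so $\sum_\sigma f_\sigma\le(k+2)L$. Summing (10) over all stages gives $\sum_jp_j\operatorname{AVal}_{\Gamma_j}(x)\le1+(k+2)$. □

**Theorem 2.** *For every sufficiently large $m$, there is an acyclic $s$-$t$-planar network $G$ with at most $m$ arcs and*
$$
\operatorname{Price}(G)\ge\ln m-O\bigl((\ln m)^{2/3}\ln\ln m\bigr).
$$
*Hence, the worst-case price over networks with at most $m$ arcs is $(1+o(1))\ln m$.*

**Proof.** Lemmas 3 and 4 give
$$
\operatorname{Price}(G_k)\ge\frac{(1-1/k)L}{k+3}\ge k^3-4k^2.
$$
There are at most $LQ^N(k+1)^N$ stages. Each accounts for $O(k\Gamma_L)$ arcs, where $\Gamma_L\le(L+1)L^{2N+1}$. The number $m_k$ of arcs of $G_k$ is also at least $Q^{N-1}$. Since $\ln Q=k+O(\ln k)$, it follows that $\ln m_k=k^3+O(k^2\ln k)$.

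Choose the largest $k$ with $m_k\le m$. Then $m<m_{k+1}$, so $\ln m=k^3+O(k^2\ln k)$. This proves the lower bound, and Theorem 1 gives the last statement. □

Parallel arcs are not essential here. Subdividing every arc doubles $m$ and changes no adaptive value.

## 4. Prescribed Sets of Budgets

### 4.1. Optimality of Averaging

A planner may care about only a few budgets. The next theorem determines when averaging their optimal flows gives the best worst-case guarantee.

**Theorem 3.** *Let $B=\{\Gamma_1<\dots<\Gamma_k\}$.*

*(a) If $B$ contains no two consecutive integers, then for every $\xi>0$ there is an acyclic network with $Z_{\Gamma_k}>0$ in which every flow $x$ satisfies*
$$
\sum_{j=1}^k\frac{\operatorname{AVal}_{\Gamma_j}(x)}{Z_{\Gamma_j}}\le1+\xi. \tag{11}
$$

*(b) If $B$ contains Γ and $\Gamma+1$, then $\operatorname{Price}(G,B)\le k-1/(\Gamma+2)$ for every network $G$.*

*Thus, $\sup_G\operatorname{Price}(G,B)=k$ if and only if $B$ contains no two consecutive integers.*

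**Proof.** *Part (a).* Fix an integer $\lambda\ge2$, and let $M:=\lambda^k$ and $z_j:=\lambda^{k-j}$ for $1\le j\le k+1$. Take $M$ node-disjoint unit-capacity arcs, called *cells* and numbered $1,\dots,M$.

For each level $j=1,\dots,k$, divide the cells into $n=\lambda^j$ consecutive *groups* of $z_j$ cells. The level has nodes $a_0,\dots,a_{n+1}$ and $b_{-1},\dots,b_n$. Here $a_0=b_{-1}=s$ and $a_{n+1}=b_n=t$, and the other nodes belong to this level only. Its arcs are:

- for $0\le l\le n$, *link* $l$ from $a_l$ to $b_l$, of capacity $z_j$;
- for $0\le l\le n$, *skip* $l$ from $b_{l-1}$ to $a_{l+1}$, of capacity $z_{j+1}$;
- for each cell in group $l$, unit arcs from $b_{l-1}$ to its tail and from its head to $a_l$;
- $d_j$ *direct* arcs from $s$ to $t$ of capacity $z_j$, where $d_1:=\Gamma_1$ and $d_j:=\Gamma_j-\Gamma_{j-1}-2\ge0$ for $j\ge2$.

Place cell $c$ at position $c$ and link $l$ of level $j$ at position $lz_j+1/2$. All other arcs then point strictly forward, so the network is acyclic. Note that $\Gamma_j=d_1+\dots+d_j+2(j-1)$.

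We first show that $Z_{\Gamma_j}\ge z_j$. The links and skips of a level form two arc-disjoint $s$-$t$-paths, each alternating between links and skips. Send $z_j$ units along both paths of every level $h<j$, and along every direct arc of a level $h\le j$. Send another $z_j$ units along the links of level $j$, passing from link $l-1$ to link $l$ through the cells of group $l$. These are $\Gamma_j+1$ flows of value $z_j$ on pairwise disjoint arc sets. One of them survives any $\Gamma_j$ failures.

Now let $x$ be any flow. Fix a level $j$ and an index $l\in\{1,\dots,\lambda^j\}$ not divisible by λ. Let $\theta:=lz_j$. We define a cut $S$ that contains both ends of the cells $1,\dots,\theta$ and no end of any other cell. For each level $h$, let $g$ be its group containing cell θ.

- If $h<j$, include $a_0,\dots,a_g$ and $b_{-1},\dots,b_{g-2}$ in $S$. Apart from direct arcs, the only arcs of level $h$ leaving $S$ are links $g-1$ and $g$.
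- If $h\ge j$, cell θ is the last cell of group $g$. Include $a_0,\dots,a_g$ and $b_{-1},\dots,b_{g-1}$ in $S$. Apart from direct arcs, only link $g$ and skip $g$ leave $S$.

Destroy the two leaving links of each level $h<j$ and the direct arcs of the levels $h\le j$. These are $\Gamma_j$ arcs.

Let $X_{j,l}$ be the flow entering node $a_l$ of level $j$ from the cells. Link $l$ of this level carries at most $X_{j,l}+z_{j+1}$. The other surviving links leaving $S$ have total capacity at most $2z_{j+1}$, and so do the skips leaving $S$. The surviving direct arcs have total capacity at most $\Gamma_kz_{j+1}$. Hence,
$$
\operatorname{AVal}_{\Gamma_j}(x)\le X_{j,l}+(\Gamma_k+5)z_j/\lambda.
$$
For each $j$, this holds for $(1-1/\lambda)M/z_j$ indices $l$. Since the cells have total capacity $M$, we have $\sum_{j,l}X_{j,l}\le M$. Summing over $j$ and $l$ gives
$$
\sum_{j=1}^k\frac{\operatorname{AVal}_{\Gamma_j}(x)}{z_j}\le\frac{\lambda}{\lambda-1}+\frac{k(\Gamma_k+5)}\lambda. \tag{12}
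$$
This implies (11) for large λ.

*Part (b).* Let $\tau:=Z_\Gamma/(\Gamma+2)$. We claim that some flow $\tilde x$ is optimal for budget $\Gamma+1$ and has $\operatorname{AVal}_\Gamma(\tilde x)\ge\tau$. If $Z_{\Gamma+1}\ge\tau$, take $\tilde x=x^{\Gamma+1}$.

Otherwise, truncate the capacities to $\min\{u_e,\tau\}$, and consider a cut with $r$ leaving arcs of capacity $u_e>\tau$. By (1), its other leaving arcs have total capacity at least $Z_r$. Its truncated capacity is thus at least $r\tau+Z_r$. This is at least $(\Gamma+2)\tau$ if $r\le\Gamma$ or $r\ge\Gamma+2$, and so at least $(\Gamma+1)\tau+Z_{\Gamma+1}$ for every $r$. Let $\tilde x$ be a maximum flow for the truncated capacities. Each failure removes at most τ from a cut, so $\tilde x$ has the claimed properties.

Add $\tilde x$, the vector $(1-1/(\Gamma+2))x^\Gamma$, and the optimal flows of the other $k-2$ budgets. By superadditivity, the sum has adaptive value at least $Z_{\Gamma_j}$ for every budget $\Gamma_j$. Dividing it by $k-1/(\Gamma+2)$ gives a convex combination of flows, which is a flow. □

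Taking $B=\{0,\Gamma\}$ shows that the conflict found by Bertsimas et al. (2013) can be almost total. In particular, optimizing over maximum flows only, as in Ridremont et al. (2017), can lose an unbounded factor.

**Corollary 1.** *For every $\Gamma\ge2$ and $\xi>0$, there is an acyclic network with $Z_\Gamma>0$ in which every maximum flow has adaptive value at most $\xi Z_\Gamma$, and every adaptive maximum flow has value at most $\xi Z_0$.*

### 4.2. Series-Parallel Networks

In a series-parallel network, one flow is optimal for both $0$ and Γ. This does not extend to general sets of budgets, even approximately.

**Theorem 4.** *For every $k\ge1$ and $\xi>0$, there are a series-parallel network and budgets $\Gamma_1<\dots<\Gamma_k$ with $Z_{\Gamma_k}>0$ such that every flow satisfies (11).*

**Proof.** Fix an integer $\lambda\ge2$. Let $z_j:=\lambda^{-j}$ and $\Gamma_j:=\lambda+\dots+\lambda^j+(k-j)-1$. Bundles now consist of $\lambda\Gamma_k$ arcs. A bundle of capacity $C:=1+(k+2)/\lambda$ joins $s$ to a node $v$, and $k$ parallel branches join $v$ to $t$. Branch $i$ has an inner node $r_i$. One unit arc and a bundle of capacity $z_i$ lead from $v$ to $r_i$, and $\lambda^i$ unit *outlet* arcs lead from $r_i$ to $t$.

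For budget $\Gamma_j$, use the following flow, spread evenly within bundles. In each branch $i\le j$, put $z_j$ on every outlet arc. Supply $z_j$ of this flow through the branch's bundle and the rest through its unit arc $(v,r_i)$. In each branch $i>j$, send $z_j$ along a path of unit arcs. The total value is $z_j(\Gamma_j+1)\le C$.

Any $\Gamma_j$ failures spare an outlet arc of some branch $i\le j$ or the whole of some branch $i>j$. Each bundle keeps at least a $1-1/\lambda$ fraction of its flow. Hence, $Z_{\Gamma_j}\ge(1-1/\lambda)z_j$.

Now let $x$ be any flow, and let $f_i$ be its total on branch $i$. Destroy all outlet arcs of the branches $i<j$, all but the least loaded outlet arc of branch $j$, and the unit arc $(v,r_i)$ of each branch $i>j$. This shows that $\operatorname{AVal}_{\Gamma_j}(x)\le z_j(f_j+2/\lambda)$. Since $\sum_jf_j\le C$, the left-hand side of (11) is at most $(C+2k/\lambda)/(1-1/\lambda)$, which tends to 1 as λ grows. □

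## 5. Approximation Results

Problem (5) involves the values $Z_\Gamma$, which are NP-hard to compute. We obtain a polynomial-time algorithm by competing instead with the LO model of Bertsimas et al. (2013, Problem (39)):
$$
Z^{\rm LO}_\Gamma:=\max\{\operatorname{Val}(x)-\Gamma\tau:\ x\text{ a flow},\ x_e\le\tau\ \ \forall e\in E\}.
$$
These values are nonincreasing in Γ and vanish for $\Gamma\ge m$. They satisfy
$$
Z_\Gamma\ \ge\ Z^{\rm LO}_\Gamma\ \ge\ \frac{K+1-\Gamma}{K+1}\,Z_K\qquad\forall K\ge\Gamma. \tag{13}
$$
The first inequality follows from (1). For the second, truncate the capacities at $\tau=Z_K/(K+1)$. As in the proof of Theorem 3(b), each cut keeps capacity at least $r\tau+Z_r$ for some $r$, and this is at least $Z_K$. The case $K=\Gamma$ is in Bertsimas et al. (2016), and trade-offs between value and budget of this kind go back to Burch et al. (2003).

For a flow $x$ with a given path decomposition, let $\operatorname{RVal}_\Gamma(x)$ be the flow on the paths that survive the worst failure of at most Γ arcs. Clearly, $\operatorname{RVal}_\Gamma(x)\le\operatorname{AVal}_\Gamma(x)$.

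**Theorem 5.** *For rational capacities, one can compute in polynomial time a flow $x$ and a path decomposition such that*
$$
\operatorname{RVal}_\Gamma(x)\ \ge\ \frac{Z^{\rm LO}_\Gamma}{\alpha_m}\ \ge\ \frac{Z_{2\Gamma}}{2\alpha_m}\qquad\forall\,\Gamma\ge0 .
$$

**Proof.** Compute the values $Z_i^{\rm LO}$. Then solve the following LO problem in the variables β, flows $f^i$, and numbers $\tau_i$, where $0\le i<m$:
$$
\begin{aligned}
\max\ &\beta\\
\text{s.t. }\ &\operatorname{Val}(f^i)-i\tau_i\ge\beta\,(Z_i^{\rm LO}-Z_{i+1}^{\rm LO})&&\forall i,\\
&f^i_e\le\tau_i&&\forall i,\ e\in E,\\
&\textstyle\sum_if^i\le u.
\end{aligned}\tag{14}
$$
Decompose each $f^i$ into paths, discarding cycles, and let $x$ be the sum of these path flows. A failed arc destroys at most $\tau_i$ units of $f^i$. Thus,
$$
\operatorname{RVal}_\Gamma(x)\ge\sum_{i\ge\Gamma}\bigl(\operatorname{Val}(f^i)-i\tau_i\bigr)\ge\beta Z_\Gamma^{\rm LO}.
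$$
In view of (13) with $K=2\Gamma$, it remains to show that $\beta=1/\alpha_m$ is feasible.

Fix $i$, and let $\tau^*$ be an optimal threshold in the definition of $Z_i^{\rm LO}$. For $z\in J_i:=(Z_{i+1}^{\rm LO},Z_i^{\rm LO}]$, put $\tau(z):=\min\{\tau^*,z\}$. We claim that every cut $S$ satisfies
$$
\sum_{e\in\delta^+(S)}\min\{u_e,\tau(z)\}\ge i\tau(z)+z. \tag{15}
$$
The inequality holds with $\tau^*$ in place of $\tau(z)$, so assume that $\tau^*>z$. Let $r$ arcs of $\delta^+(S)$ have $u_e>z$. If $r>i$, they alone contribute at least $(i+1)z$. If $r\le i$, the other arcs contribute at least $(i-r)\tau^*+z\ge(i-r+1)z$. This proves (15).

Let $u^z_e:=\min\{u_e,\tau(z)\}$ if $u_e>\varepsilon z/m$, and $u_e^z:=0$ otherwise. By (15), every cut has $u^z$-capacity at least $i\tau(z)+(1-\varepsilon)z$. With $\gamma:=1+\ln(m/\varepsilon)$, define
$$
c^i:=\frac1\gamma\int_{J_i}u^z\,\frac{dz}z,\qquad\tau_i:=\frac1\gamma\int_{J_i}\tau(z)\,\frac{dz}z,
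$$
and let $f^i$ be a maximum flow under capacities $c^i$. Then $f^i_e\le\tau_i$. The intervals $J_i$ are disjoint, so (2) gives $\sum_ic^i\le u$. Finally, the MaxFlow-MinCut Theorem gives
$$
\operatorname{Val}(f^i)-i\tau_i\ge\frac{1-\varepsilon}{\gamma}\,(Z_i^{\rm LO}-Z_{i+1}^{\rm LO}),
$$
and $(1-\varepsilon)/\gamma\ge1/\alpha_m$. □

The factor in the first inequality of Theorem 5 is optimal up to $O(\ln\ln m)$. Take the network of Theorem 3(a) with $\Gamma_j=2(j-1)$ and $\lambda=k(2k+3)$. The flow built there for level $j$ has value $(\Gamma_j+1)z_j$ and at most $z_j$ on each arc, so $Z^{\rm LO}_{\Gamma_j}\ge z_j$. The right-hand side of (12) is at most 3, and $\ln m=O(k\ln k)$. Every flow therefore loses a factor of at least $k/3=\Omega(\ln m/\ln\ln m)$ against some $Z^{\rm LO}_{\Gamma_j}$.

## 6. Conclusions

We have shown that not knowing the number of failures costs a factor $(1+o(1))\ln m$ in the worst case for adaptive flows, independently of the capacities. For a fixed set of budgets, averaging gives the best worst-case guarantee unless two budgets are consecutive.

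Two questions remain open. For $B=\{0,\dots,K\}$ with $K\ge1$, Theorem 3 and Lemma 4 of Bertsimas et al. (2013) place the worst-case price between $\lfloor K/2\rfloor+1$ and $K$, and we do not know its value. We also do not know whether Theorem 1 holds when both the flow and the optimum are measured in the path-based formulation. The truncation in Lemma 1(a) relies on rerouting.
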